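# Beyond 1 − 1/e: Influence Maximization with Unreliable Attendance and Few Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peer-led health interventions recruit their leaders over several sessions, and many of the people invited never come. Wilder et al. modeled this as adaptive influence maximization under execution errors. They showed that a greedy policy obtains $(e-1)/(2e-1)\approx 0.387$ of the optimal adaptive value.

We study the same model: the network is known, each node attends independently with probability at most $q$, there are $T$ rounds, and only attendance is observed. For every fixed $\varepsilon>0$, we give a randomized polynomial-time policy with ratio $\rho(q,T)-\varepsilon$. The constant $\rho(q,T)$ is strictly greater than $1-1/e$ whenever $q<1$. For $q\ge 1/2$ it equals $(1-e^{-z})/z$ with $z=1-(1-q)^T$, which is about $0.666$ for three rounds at 50% attendance. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this ratio is optimal when session capacities may vary between rounds. It is also optimal for equal capacities on directed graphs when $q\ge1/2$. Finally, we show that the original greedy policy, with exact marginal gains, has worst-case ratio exactly $1/2$.

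## KEYWORDS

Influence maximization; execution errors; approximation thresholds

## 1 INTRODUCTION

Many public health programs train a few members of a community and rely on them to pass a message along. Choosing these peer leaders is an influence maximization problem [13]. In HIV prevention for homeless youth, it comes with two complications [15, 16]. Training takes place over a handful of sessions, so leaders trained early have longer to reach their peers. In addition, an invited youth may be absent, and the planner can react to this in later sessions.

Wilder et al. [15] addressed both complications in their CHANGE agent. Their Theorem 4.1 states that its greedy planner obtains $(e-1)/(2e-1)$ of the value of the best adaptive policy. The natural target for an improvement is $1-1/e$, the limit for influence maximization when every seed cooperates. We show that unreliable attendance makes it possible to pass this limit, and we determine by how much.

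**Overview of algorithmic contributions:** Throughout, attendance is independent across nodes and has probability at most $q$, and there are $T$ rounds.

First, we present SPARE (Seeding via Poisson Allocation with REserved slots). For fixed $\varepsilon$ it runs in polynomial time and has ratio $\rho(q,T)-\varepsilon$, where $\rho$ is defined in Equation (1). The exponent of the running time depends on $\varepsilon$. If the first session has room for about $\varepsilon^{-2}\log(1/\varepsilon)$ people, the running time is also polynomial in $1/\varepsilon$, and all invitations can be chosen in advance.

Second, we evaluate $\rho$. It exceeds $1-1/e$ for all $q<1$ and has a closed form for $q\ge1/2$. The pilot study of CHANGE had three rounds [15], and the later clinical trial planned with $q=1/2$ [16]. *At these values the guarantee rises from $0.387$ to $0.666-\varepsilon$.*

Third, we show that the greedy planner of CHANGE, without any modification, obtains $1/2$ of the optimum.

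**Overview of lower bounds:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy beats $\rho(q,T)$ by a constant when capacities may vary between rounds, even on undirected graphs. The same holds for equal capacities on directed graphs if $q\ge1/2$. In the remaining equal-capacity cases we prove weaker bounds, which meet our guarantee in the limit $T\to\infty$. We also show that $1/2$ is the exact worst case for the greedy planner.

## 2 RELATED WORK

Kempe et al. [13] formulated influence maximization and introduced the live-edge representation that we use. The guarantee of Wilder et al. [15] rests on the adaptive submodularity of Golovin and Krause [10]. Under a matroid constraint, an $\alpha$-approximate greedy policy has ratio $\alpha/(1+\alpha)$ [11], and $\alpha=1-1/e$ gives $(e-1)/(2e-1)$. This route yields $1/2$ only if each batch is optimized exactly. The clinical trial of CHANGE [16] relies on the same analysis and allows a different capacity in each round. Yadav et al. [17] study another model of nonattendance. Policies that observe the cascade itself are the subject of a separate literature (see [5]).

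Asadpour and Nazerzadeh [1] obtain $1-1/e-\varepsilon$ against the adaptive optimum for independent stochastic items under a matroid constraint. Udwani [14] obtains $1/2$ for greedy in an online model where distinct actions have independent outcomes. Here the natural items are pairs of a node and a round, and all pairs with the same node share one outcome, so these theorems do not apply directly. Asadpour et al. [2] reach $1-1/e$ for order-dependent submodular objectives, without an adaptive benchmark.

The closest results above $1-1/e$ are due to Dudycz et al. [6] and Barman et al. [3]. They give the tight ratio $(1-e^{-q})/q$ for coverage in which an element covered $j$ times is worth $1-(1-q)^j$. This is our problem with one round and equal attendance probabilities, where adaptivity plays no role. Our contribution is the case $T\ge2$.

We borrow several techniques. The marginals of an adaptive policy serve as a fractional solution, as in [1]. Our concave objective is that of Poisson rounding [7], and the position of the reserved slots is chosen by shifting [12]. The hardness proof combines Feige's coverage instances [8, 9] with repeated copies of each set, as in the adaptivity gap example of [1]. The greedy analysis compares the hidden states with an independent copy, a device from stochastic probing [4].

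## 3 PROBLEM DESCRIPTION

**Influence:** The input contains a directed or undirected graph $G=(V,E)$ with $n$ nodes and a propagation probability $p$. In each round $t=1,\dots,T$, new seeds are activated first. Every active node then tries to activate each inactive neighbor, and each attempt succeeds independently with probability $p$. As in [15], active nodes keep trying in all later rounds. The reward is the number of nodes that are active after round $T$.

**Interventions:** In round $t$ the planner invites a set $A_t$ of at most $K_t\ge1$ nodes. The model of [15] has equal capacities $K_t=K$. Each node has a hidden state $x_v\in\{0,1\}$, which is drawn once. The states are independent, with $\Pr[x_v=1]=q_v\le q$, where $q\in(0,1]$. An invitation to $v$ is *accepted* if $x_v=1$, and then $v$ becomes a seed. The planner observes the states of $A_t$ after choosing $A_t$, and observes nothing else. Repeated invitations have no effect, so we delete them.

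A *policy* chooses each $A_t$ from the history of earlier invitations and observations. Let $f(\pi)$ be the expected reward of $\pi$, including any internal randomness, and let $\pi_*$ be an optimal policy. We may take $\pi_*$ to be deterministic.

**Targets and deadlines:** A *world* fixes the outcome of an attempt along every edge, in each allowed direction and each round. In a given world, $u$ ends up active exactly when some seed $v$ has a path to $u$ whose edges succeed in strictly increasing rounds, starting no earlier than the round in which $v$ was seeded.

A *target* $i$ is a pair of a world and a node $u$. Its weight $w_i$ is the probability of the world. The *deadline* $d_{iv}$ is the last round in which seeding $v$ would reach $u$ in that world, or $0$ if there is no such round. An invitation to $v$ in round $t$ is *on time* for $i$ if $t\le d_{iv}$. It *covers* $i$ if it is on time and accepted. Since policies do not observe the world,

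$$f(\pi)=\sum_i w_i\Pr[\text{some invitation of }\pi\text{ covers }i].$$

## 4 SPARE: AN AGENT FOR PLANNING UNDER EXECUTION ERRORS

We begin with the ratio that SPARE achieves. Write $r=1-q$, with $0^0=1$. Consider a planner who cares about one target and issues $j_t$ useful invitations in round $t$, stopping after any round with an acceptance. For such a *profile* $j\in\mathbb Z_{\ge0}^T$, the probability of success and the expected number of acceptances are

$$h(j)=1-r^{j_1+\dots+j_T},\qquad \mu(j)=q\sum_{t=1}^T j_t\,r^{j_1+\dots+j_{t-1}}.$$

Independent invitations with the same expected number of acceptances succeed with probability at least $1-e^{-\mu(j)}$. We define

$$\rho(q,T)=\inf_{j\ne0}\frac{1-e^{-\mu(j)}}{h(j)}.\tag{1}$$

### 4.1 Planning with reserved slots

SPARE lets each node draw its round independently from a fractional plan. The difficulty is that these draws can overfill the early sessions. We handle this by planning the first few invitations exhaustively and keeping the next few places free to absorb the overflow.

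Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer, and set

$$W=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\qquad L=W/\varepsilon.$$

View round $t$ as $K_t$ *slots*, and number all slots in time order. Suppose there are at least $L$ of them. For an offset $b\in\{0,W,\dots,L-W\}$, the first $b$ slots form the *head*, the next $W$ form the *reserve*, and the rest form the *tail*. Let $t_0$ be the round of slot $b+1$, and let $K'_t$ be the number of tail slots in round $t$.

A *state* $\sigma=(\psi,A)$ consists of a history $\psi$ of the rounds before $t_0$ and a set $A$ of new nodes placed in the head slots of round $t_0$. Let $V_\sigma$ be the set of nodes that appear in neither. A *fractional plan* is a vector $y\ge0$, indexed by $V_\sigma\times\{1,\dots,T\}$, such that

$$\sum_t y_{vt}\le1\ \text{ for all }v,\qquad \sum_v y_{vt}\le K'_t\ \text{ for all }t.$$

Its score is the concave function

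$$\Phi_\sigma(y)=\sum_{i\text{ covered in }\psi}w_i+\sum_{i\text{ not covered in }\psi}w_i\left(1-e^{-m_i(y)}\right),$$

where

$$m_i(y)=\sum_{v\in A:\ t_0\le d_{iv}}q_v+\sum_{v\in V_\sigma}\ \sum_{t\le d_{iv}}q_v\,y_{vt}.$$

**Algorithm 1** SPARE

1. Sample $\lceil n^2\varepsilon^{-2}\ln(2(T+1)^n/\varepsilon)\rceil$ worlds. Use their empirical distribution from now on.
2. If there are fewer than $L$ slots, compute an optimal policy by backward induction, run it, and stop.
3. For every offset $b$ and state $\sigma$, compute a fractional plan $y^\sigma$ that maximizes $\Phi_\sigma$ to within a factor $1-\varepsilon$.
4. By backward induction, choose an offset and a policy for the head that maximize $\mathbb E[\Phi_\sigma(y^\sigma)]$. Follow this policy until a state $\sigma$ is reached.
5. Independently for each $v\in V_\sigma$, set $\tau_v=t$ with probability $(1-\varepsilon)y^\sigma_{vt}$, and $\tau_v=\infty$ with the remaining probability.
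6. Place the nodes with finite $\tau_v$ in consecutive reserve and tail slots, in nondecreasing order of $\tau_v$, until nodes or slots run out. Invite these nodes and $A$ in the rounds of their slots.

**THEOREM 4.1.** *Let $\pi_S$ be the policy of Algorithm 1. For all graphs, propagation probabilities and capacities, and all independent attendance probabilities $q_v\le q$,*

$$f(\pi_S)\ge(1-\varepsilon)^7\rho(q,T)\,f(\pi_*).$$

*The running time is $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial in $T$ and the input size. If $K_1\ge L$, the guarantee holds using only the offset $b=0$. The policy is then nonadaptive, and its running time is polynomial in $T$, the input size and $1/\varepsilon$.*

All proofs are in the supplemental material that follows the references. The main step shows that, from the viewpoint of a single target, every adaptive policy is dominated by a mixture of profiles. The marginals of $\pi_*$ therefore have a high score. The reserve lets us turn this score into a feasible schedule, because inviting a node earlier than planned never hurts.

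### 4.2 Evaluating the ratio

The all-ones profile has $h=\mu=z_T$, where $z_T=1-r^T$. Hence $\rho(q,T)$ is at most

$$\gamma(q,T)=\frac{1-e^{-z_T}}{z_T}.$$

**PROPOSITION 4.2.** *If $q<1$, then $\rho(q,T)>1-1/e$. If $q\ge1/2$ or $T=1$, then $\rho(q,T)=\gamma(q,T)$.*

Table 1 gives some values. For fixed $q$, both $\rho$ and $\gamma$ tend to $1-1/e$ as $T$ grows.

**Table 1: Values of $\rho(q,T)$, rounded down. The guarantee of [15] is 0.387 throughout.**

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ |
|---|---|---|---|---|
| $q=1/2$ | 0.786 | 0.703 | 0.666 | 0.648 |
| $q=3/4$ | 0.703 | 0.648 | 0.636 | 0.633 |

### 4.3 Limits of efficient planning

Call a policy *efficient* if it computes each action in randomized polynomial time.

**THEOREM 4.3.** *Fix a rational $q\in(0,1]$, a horizon $T$ and $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy has ratio $\alpha+\eta$ in any of the following cases, even when $p=1$ and $q_v=q$ for all $v$:*

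*(a) $\alpha=\rho(q,T)$, on undirected graphs with capacities that may vary between rounds;*

*(b) $\alpha=\gamma(q,T)$, on directed graphs with equal capacities;*

*(c) $\alpha=\gamma(q,\lceil T/2\rceil)$, on undirected graphs with equal capacities.*

Part (a) matches Theorem 4.1. By Proposition 4.2, so does part (b) when $q\ge1/2$. The reduction starts from a set system that may contain a perfect cover. If it does, a planner can run a chosen profile on every set of the cover. If it does not, no planner does much better than choosing sets at random.

### 4.4 Adaptive greedy revisited

Given the history before round $t$, let $H_t(A)$ be the expected additional reward from inviting $A$ in round $t$ and nobody afterwards. The greedy policy $\pi_G$ of [15] builds $A_t$ in $K_t$ steps, each time adding a node that increases $H_t$ the most. As in their theorem, $H_t$ is evaluated exactly.

**THEOREM 4.4.** *For all capacities and all independent attendance probabilities, $f(\pi_G)\ge\frac12f(\pi_*)$. The constant $\frac12$ cannot be increased, even on undirected graphs with $p=q_v=K=1$ and $T=2$.*

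The usual analysis of greedy faces an obstacle here: $\pi_*$ may already know the states of some nodes that $\pi_G$ is about to invite. However, those nodes are invited by both policies. We show that the resulting overlap in coverage pays for this knowledge.

## 5 DISCUSSION AND CONCLUSION

Under independent execution errors, the best achievable ratio depends on attendance and on the number of rounds. With variable capacities it is $\rho(q,T)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With equal capacities and $T\ge2$, we have not determined the exact threshold for $q<1/2$, or for undirected graphs with $q<1$.

Our results are theoretical, and they take the network and $p$ as given. For a study as small as the pilot of [15], SPARE reduces to exhaustive search, so Theorem 4.4 is the more useful guarantee there. It remains open whether $\rho(q,T)-\varepsilon$ can be reached in time polynomial in $1/\varepsilon$ for all capacities.

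## SUPPLEMENTAL MATERIAL

### A Proof of Theorem 4.1

Write $\rho=\rho(q,T)$. The three lemmas hold for any distribution over worlds, and we account for sampling at the end. We will use the fact that the event "$v$ is invited in round $t$" is independent of $x_v$, since no policy sees $x_v$ before inviting $v$.

**LEMMA A.1.** *Fix a target $i$. Suppose that a possibly randomized policy with at most $T$ rounds marks some of its invitations at the time it issues them. Let $X$ be the number of marked invitations that cover $i$. Then $\rho\Pr[X\ge1]\le1-e^{-\mathbb E X}$.*

*Proof.* Write $x_v=\alpha_v\beta_v$, where all factors are independent Bernoulli variables, $\mathbb E\alpha_v=q_v/q$ and $\mathbb E\beta_v=q$. Call an invitation to $v$ *relevant* if it is marked, it is on time for $i$, and $\alpha_v=1$.

Relevance is determined before $\beta_v$ is used. We may therefore read the values $\beta_v$ of successive relevant invitations from one i.i.d. sequence $\xi$, and those of all other invitations from a second, independent sequence. Then $X$ is the number of ones read from $\xi$.

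Let $\Omega$ denote all randomness other than $\xi$. Given $\Omega$, let $j_t$ be the number of relevant invitations in round $t$ of the run in which $\xi$ is identically zero. The actual run issues the same invitations up to and including the round in which it first reads a one from $\xi$. Hence $\Pr[X\ge1\mid\Omega]=h(j)$.

With probability $r^{j_1+\dots+j_{t-1}}$, only zeros are read from $\xi$ before round $t$. In that case round $t$ contributes $qj_t$ to $X$ in expectation. Hence $\mathbb E[X\mid\Omega]\ge\mu(j)$. By (1), $\rho h(j)\le 1-e^{-\mu(j)}$ for every profile, including $j=0$. Jensen's inequality now gives

$$\rho\Pr[X\ge1]=\mathbb E[\rho h(j)]\le\mathbb E\left[1-e^{-\mu(j)}\right]\le1-e^{-\mathbb EX}.\qquad\square$$

**LEMMA A.2.** *Suppose there are at least $L$ slots. Some offset and some policy for the head satisfy*

$$\mathbb E\left[\max_y\Phi_\sigma(y)\right]\ge(1-\varepsilon)\rho f(\pi_*).$$

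*If $K_1\ge L$, the offset $b=0$ has this property.*

*Proof.* Place the invitations of $\pi_*$ in the slots of their rounds, in a fixed order of the nodes. For each outcome and each covered target, designate one invitation that covers it. The $1/\varepsilon$ possible reserves are disjoint. So for some offset, the targets whose designated invitation lies in the reserve have expected weight at most $\varepsilon f(\pi_*)$. For this offset, the head and tail invitations alone cover expected weight at least $(1-\varepsilon)f(\pi_*)$.

Use $\pi_*$ in the head and condition on the resulting state $\sigma=(\psi,A)$. Nodes outside $\psi$ still have their prior distribution. Let $y_{vt}$ be the conditional probability that $\pi_*$ invites $v$ in a tail slot of round $t$. This is a fractional plan.

Apply Lemma A.1 to the continuation of $\pi_*$ from round $t_0$, marking the invitations to $A$ and those in the tail. For a target $i$ not covered in $\psi$, we have $\mathbb EX=m_i(y)$. Thus $\Phi_\sigma(y)$ is at least $\rho$ times the conditional expected weight covered by head and tail invitations. Averaging over $\sigma$ proves the first claim.

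If $K_1\ge L$, designate the invitations first, and then place the first batch in the $K_1$ slots uniformly at random. Each designated invitation lands in the first $W$ slots with probability at most $W/K_1\le\varepsilon$. The rest of the argument applies with $b=0$. $\square$

**LEMMA A.3.** *Given $\sigma$, Steps 5 and 6 obtain expected reward at least $(1-\varepsilon)^2\Phi_\sigma(y^\sigma)$.*

*Proof.* Fix a target $i$ not covered in $\psi$, and write $m=m_i(y^\sigma)$. Set $\tau_v=t_0$ for $v\in A$. Call $v\in A\cup V_\sigma$ a *witness* if $x_v=1$ and $\tau_v\le d_{iv}$. These events are independent, and their probabilities sum to at least $(1-\varepsilon)m$. So a witness exists with probability at least

$$1-e^{-(1-\varepsilon)m}\ge(1-\varepsilon)(1-e^{-m}).$$

Fix an order of the nodes. Condition on $v$ being the first witness and on $\tau_v=t$. It suffices to show that $v$ is invited by round $t$ with conditional probability at least $1-\varepsilon$. This is certain if $v\in A$, so assume $v\in V_\sigma$.

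Since $y^\sigma_{vt}>0$, round $t$ has a tail slot. The whole reserve therefore lies in rounds up to $t$. Put $C=\sum_{s\le t}K'_s$, so that Step 6 has $W+C$ slots in those rounds. Let $N$ count the nodes $u\in V_\sigma\setminus\{v\}$ with $\tau_u\le t$. Then $v$ is invited by round $t$ unless $N\ge W+C$.

Under our conditioning the variables $\tau_u$ remain independent. Nodes after $v$ are unaffected, and nodes before $v$ are conditioned not to be witnesses. If $F$ is the unconditional distribution function of $\tau_u$, then

$$\Pr[u\text{ is a witness and }\tau_u\le t]=q_u\min\{F(d_{iu}),F(t)\}\ge\Pr[u\text{ is a witness}]\,F(t).$$

So conditioning $u$ not to be a witness cannot increase $\Pr[\tau_u\le t]$. Hence $N$ is a sum of independent Bernoulli variables with mean at most $(1-\varepsilon)C$. We apply Markov's inequality to $e^{\varepsilon N}$ and use $(1-\varepsilon)(e^\varepsilon-1)\le\varepsilon$:

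$$\Pr[N\ge W+C]\le\exp\big((e^\varepsilon-1)(1-\varepsilon)C-\varepsilon(W+C)\big)\le e^{-\varepsilon W}\le\varepsilon.\qquad\square$$

*Proof of Theorem 4.1.* The reward in a world is determined by the vector of seeding times, and there are $(T+1)^n$ such vectors. The reward is zero if there is no seed, and lies in $[1,n]$ otherwise. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ the sample in Step 1 estimates the expected reward of every vector to within a factor $1\pm\varepsilon$. It then estimates the value of every policy to within the same factor.

On the sampled instance, Step 2 is optimal when it applies. Otherwise Lemma A.2, Steps 3 and 4, and Lemma A.3 give ratio $(1-\varepsilon)^4\rho$. Translating the two policy values back to the true instance costs a factor $(1-\varepsilon)/(1+\varepsilon)\ge(1-\varepsilon)^2$. The possible failure of the sample costs one more factor $1-\varepsilon$. This proves the guarantee.

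Each backward induction involves fewer than $L$ slots, and so at most $(2n+1)^L$ histories per round. Each problem in Step 3 maximizes an explicit concave function over an explicit polytope. Standard convex optimization solves it in time polynomial in $T$, the input size and $1/\varepsilon$. With $b=0$ there is just one state, and no observation is used. $\square$

### B Proof of Proposition 4.2

By the union bound, $h(j)\le\min\{1,\mu(j)\}$. Hence $\rho\ge1-1/e=\gamma(1,T)$, which settles the case $q=1$. Assume now that $q<1$. We claim that every profile of length $T$ satisfies

$$h(j)\le qz_T+r\mu(j).\tag{2}$$

For $T=0$ both sides vanish. For the inductive step, write $j=(m,j')$. Then $h(j)=1-r^m+r^mh(j')$ and $\mu(j)=qm+r^m\mu(j')$. Therefore

$$h(j)-r\mu(j)\le g(m):=1-r^m-rqm+r^mqz_{T-1}.$$

The difference $g(m+1)-g(m)=qr^m(1-qz_{T-1})-qr$ is nonnegative for $m=0$ and nonpositive for $m\ge1$. So $g(m)\le g(1)=q(q+rz_{T-1})=qz_T$, which proves (2).

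Thus $h\le\min\{\mu,\ qz_T+r\mu,\ 1\}$. This bound is piecewise linear in $\mu$. It passes through the origin and has corners at $(z_T,z_T)$ and $(1+qr^{T-1},1)$. Since $1-e^{-\mu}$ is concave and increasing, it suffices to compare the two functions at the corners:

$$\rho(q,T)\ge\min\left\{\gamma(q,T),\ 1-e^{-1-qr^{T-1}}\right\}.\tag{3}$$

Both terms exceed $1-1/e$. For the first, this holds because $z_T<1$ and $(1-e^{-z})/z=\int_0^1e^{-zs}\,ds$ is strictly decreasing in $z$.

Suppose that $q\ge1/2$ and $T\ge2$. Then $z_T\in[3/4,1]$ and $1+qr^{T-1}\ge2-z_T$. The function $1-e^{z-2}-\int_0^1e^{-zs}\,ds$ is concave in $z$. It vanishes at $z=1$ and exceeds $0.009$ at $z=3/4$, so it is nonnegative between these points. The minimum in (3) is therefore $\gamma(q,T)$.

Finally, let $T=1$. Since $e^{-q}\ge r$, every integer $m\ge1$ satisfies

$$\frac{1-e^{-qm}}{1-r^m}=\frac{1-e^{-q}}{q}\cdot\frac{\sum_{s=0}^{m-1}e^{-qs}}{\sum_{s=0}^{m-1}r^s}\ge\gamma(q,1).\qquad\square$$

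### C Proof of Theorem 4.3

We use the following form of Feige's theorem [8], given by Feige, Lovász and Tetali [9] in the language of regular uniform hypergraphs.

**THEOREM C.1 ([9]).** *Fix $c,\delta>0$. Given an integer $k$, a universe $U$ of size $N$, and a family $\mathcal F$ of subsets each of size $N/k$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$ sets of $\mathcal F$ partition $U$.*
- *NO: for every $1\le m\le ck$, any $m$ sets cover at most $(1-(1-1/k)^m+\delta)N$ elements.*

Instances with bounded $k$ can be solved by enumeration, so we may assume that $k$ exceeds any given constant. After taking $c=\ln(1/\delta)$ and rescaling $\delta$, we may also assume that in the NO case

$$\text{any }m\ge0\text{ sets cover at most }(1-e^{-m/k}+\delta)N\text{ elements.}\tag{4}$$

**Parameters.** Let $T'=T$ in cases (a) and (b), and $T'=\lceil T/2\rceil$ in case (c). Fix a nonzero profile $j$ of length $T'$ with

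$$1-e^{-\mu(j)}\le(\alpha+\eta/2)\,h(j).\tag{5}$$

In case (a), such a profile exists by (1). In cases (b) and (c), we take the all-ones profile. Put $\lambda_t=j_tr^{j_1+\dots+j_{t-1}}$, so that $\mu(j)=q\sum_t\lambda_t$. Let $\delta$ be small, with $1/\delta$ an integer. Constants in $O(\cdot)$ depend only on $q$, $T$ and $j$.

We use a set $[M]$ of *layers*. Certain subsets of $M_t$ layers are called *level-$t$ blocks*.

- In case (a), let $M_t=(k/\delta)^{T+1-t}$ for $t\le T+1$, and let $M=M_1/\delta^2$. The level-$t$ blocks partition $[M]$ into consecutive intervals of length $M_t$. These partitions are nested. Set $K_t=\lceil(\lambda_t+\delta)kM/M_t\rceil$.
- In cases (b) and (c), let $M=\delta^{-4}$ and $M_t=\lceil(\lambda_t+\delta)\delta^{-2}\rceil$ for $t\le T'$. Every $M_t$-subset of $[M]$ is a level-$t$ block. Set $K_t=k\delta^{-2}$ in all $T$ rounds.

In every case $M_t$ is nonincreasing in $t$, and for $t\le T'$,

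$$M_t\le2\delta^2M,\qquad(\lambda_t+\delta)kM\le K_tM_t\le(\lambda_t+2\delta)kM.\tag{6}$$

**The graph.** Let $\ell_t=T-t+1$. Since $p=1$, a seed of round $t$ reaches exactly the nodes within distance $\ell_t$.

For each pair in $U\times[M]$, create a *cell* of $D$ nodes. For each $t\le T'$, each $S\in\mathcal F$ and each level-$t$ block $B$, create $j_t$ *hubs* of level $t$. Connect each such hub to each cell of $S\times B$ as follows. Attach to the hub a private path of $\ell_t-1$ new nodes, and join its last node to all nodes of the cell. If $\ell_t=1$, the hub itself is joined to the cell. In case (b), all edges are directed from hubs towards cells.

A hub and its paths form a *gadget*. Choose $D$ to be $1/\delta$ times the total number of gadget nodes. The graph has polynomial size, and the gadget nodes contribute at most $\delta D$ to the reward.

**The YES case.** We first ignore the capacities and treat each set $S$ of the partition separately. Let $Z_{S,t}$ be the set of layers that lie in no block of a hub for $S$ accepted before round $t$. In round $t\le T'$, cover $Z_{S,t}$ with $\lceil|Z_{S,t}|/M_t\rceil$ level-$t$ blocks, and invite the $j_t$ hubs for $S$ and each of these blocks. In case (a) this is possible because the partitions are nested.

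Each layer of $Z_{S,t}$ remains in $Z_{S,t+1}$ with probability at most $r^{j_t}$. Hence $\mathbb E|Z_{S,t}|\le r^{j_1+\dots+j_{t-1}}M$, and the expected reward is at least $h(j)NMD$.

Let $I_t$ be the number of invitations in round $t$. Then $I_tM_t/(kM)$ is an average of $k$ independent variables in $[0,2j_t]$. By (6), its mean is at most $\lambda_t+2j_t\delta^2\le\lambda_t+\delta/2$. For large $k$, Chebyshev's inequality and (6) show that all capacities are respected with probability at least $1-\delta$. Stopping just before any violation gives a feasible policy, so

$$f(\pi_*)\ge(h(j)-\delta)NMD.\tag{7}$$

**What one seed can reach.** A seed *touches* a cell if it reaches at least one of its nodes. We divide the invitations of round $t$ into *proper* and *stray* ones. A proper invitation will have $t\le T'$ and will touch only cells of one product $S\times B$, with $S\in\mathcal F$ and $|B|\le M_t$. Note that passing from one cell to a different cell through a level-$s$ gadget takes at least $2\ell_s$ steps.

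*Cases (b) and (c).* No walk of length at most $T$ meets two cells. In (b) this follows from the edge directions, and in (c) from $2\ell_s>T$ for $s\le T'$. An invitation to a gadget of level $s\ge t$ thus touches only the cells of that gadget, and we call it proper.

All other invitations are stray. A cell node touches only its own cell. In a gadget of level $s<t$, the hub is at distance more than $\ell_t$ from every cell, so a seed can touch only the cell at the end of its own path. Stray invitations therefore touch at most $Tk\delta^{-2}\le T\delta^2NM$ cells in total.

*Case (a).* An invitation to a level-$t$ hub touches exactly its product $S\times B$, and we call it proper. All others are stray. Call $U\times B'$ a *slab* if $B'$ is a level-$(t+1)$ block. A walk of length at most $\ell_t$ can pass between cells only through gadgets of level greater than $t$. Each of these is attached within one slab, so all cells on the walk lie in the slab of its first cell.

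For a stray seed, this slab does not depend on the walk. This is clear for cell nodes and for gadgets of level greater than $t$. From a stray seed in a gadget of level at most $t$, reaching a cell by way of the hub takes more than $\ell_t$ steps. The first cell must then be the one at the end of the seed's own path. Stray invitations therefore touch at most

$$\sum_tK_tNM_{t+1}=\frac{\delta N}{k}\sum_tK_tM_t=O(\delta)NM$$

cells in total.

**The NO case.** Fix any policy. For a layer $a$, let $m_a$ count the accepted proper invitations whose block contains $a$. Each invitation is accepted with probability $q$ given the past, so (6) implies

$$\mathbb E\sum_am_a\le q\sum_{t\le T'}K_tM_t\le(\mu(j)+2T\delta)kM.$$

By (4), proper invitations touch at most $(1-e^{-m_a/k}+\delta)N$ cells of layer $a$. We apply Jensen's inequality over layers and outcomes, and add the stray cells and gadget nodes. This gives

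$$f(\pi_*)\le\left(1-e^{-\mu(j)}+O(\delta)\right)NMD.\tag{8}$$

**Conclusion.** By (7), a policy with ratio $\alpha+\eta$ earns at least $(\alpha+\eta)(h(j)-\delta)NMD$ in the YES case. By (5) and (8), it earns at most $((\alpha+\eta/2)h(j)+O(\delta))NMD$ in the NO case. For small $\delta$, these values differ by a constant fraction of $NMD$, and every reward is at most $2NMD$. A constant number of simulated runs therefore distinguishes the two cases with bounded error. If the policy is efficient, then $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

### D Proof of Theorem 4.4

The function $H_t$ is an expected coverage function, so it is monotone and submodular, with $H_t(\emptyset)=0$. For every node $v$, each of the $K_t$ greedy increments is at least $H_t(A_t\cup\{v\})-H_t(A_t)$. Consequently,

$$H_t(A_t\cup B)-H_t(A_t)\le H_t(A_t)\quad\text{whenever }|B|\le K_t.\tag{9}$$

Moreover, $f(\pi_G)=\sum_t\mathbb E[H_t(A_t)]$.

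Run $\pi_G$ and $\pi_*$ on the same hidden states $x$, and let $A_t$ be the batch of $\pi_G$ in round $t$. Let $B_t$ contain the nodes that $\pi_*$ invites in round $t$ and that are not in $A_1\cup\dots\cup A_t$. Let $S_t$ contain the nodes of $A_t$ that $\pi_*$ invited before round $t$. For a target $i$, define three events:

- $\Gamma_t$: the invitations of $\pi_G$ in rounds up to $t$ cover $i$.
- $Y_t$: $\Gamma_t$ fails, and some $v\in B_t$ has $d_{iv}\ge t$ and $x_v=1$.
- $Z_t$: $\Gamma_{t-1}$ fails, and some $v\in S_t$ has $d_{iv}\ge t$ and $x_v=1$.

**Accounting for the overlap.** We claim that in every outcome

$$\mathbf 1[\pi_*\text{ covers }i]\le\mathbf 1[\Gamma_T]+\sum_t\big(\mathbf 1[Y_t]-\mathbf 1[Z_t]\big).\tag{10}$$

The event $Z_t$ implies that $\pi_G$ first covers $i$ in round $t$, so at most one $Z_t$ occurs. Suppose one does, because of a node $v$ that $\pi_*$ invited in round $s<t$. Then $v\in B_s$ and $\Gamma_s$ fails. So both $Y_s$ and $\Gamma_T$ occur, and the right side of (10) is at least one.

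Suppose instead that no $Z_t$ occurs. If $\pi_*$ covers $i$ through $v$ in round $s$ while $\Gamma_T$ fails, then $\pi_G$ did not invite $v$ by round $s$. So $Y_s$ occurs. This proves (10).

**Resampling the known states.** Let $x'$ be an independent copy of $x$. Let $Y'_t$ be the event $Y_t$ evaluated with $x'_v$ in place of $x_v$ for $v\in S_t$, keeping all invited sets unchanged. Let $Z'_t$ be the event that $\Gamma_{t-1}$ fails and that, among the nodes $v\in S_t$ with $d_{iv}\ge t$, none has $x_v=1$ but some has $x'_v=1$. Then $Y_t\subseteq Y'_t\cup Z'_t$.

Condition on the histories of both policies before round $t$. This determines $A_t$, $B_t$, $S_t$ and $\Gamma_{t-1}$. The values of $x$ on $(A_t\setminus S_t)\cup B_t$ and of $x'$ on $S_t$ are still independent, with their prior distributions. The conditional expected weight of the targets satisfying $Y'_t$ is therefore $H_t(A_t\cup B_t)-H_t(A_t)$. By (9),

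$$\sum_iw_i\Pr[Y'_t]\le\mathbb E[H_t(A_t)].\tag{11}$$

We next show that $\Pr[Z'_t]\le\Pr[Z_t]$. Order the nodes by the round in which $\pi_*$ invites them, breaking ties by a fixed order. Let $E_v$ be the event that all of the following hold:

- $\Gamma_{t-1}$ fails;
- $v\in S_t$ and $d_{iv}\ge t$;
- every earlier $u\in S_t$ with $d_{iu}\ge t$ has $x_u=x'_u=0$.

Changing $x_v$ affects neither policy up to and including its choice of the batch that contains $v$. Hence $E_v$ is independent of $(x_v,x'_v)$. If $Z'_t$ occurs, then $E_v\cap\{x'_v=1\}$ occurs for some $v$. The events $E_v\cap\{x_v=1\}$ are disjoint, and each implies $Z_t$. Thus

$$\Pr[Z'_t]\le\sum_v\Pr[E_v]\,q_v\le\Pr[Z_t].$$

It follows that $\Pr[Y_t]-\Pr[Z_t]\le\Pr[Y'_t]$. We take expectations in (10), sum over the targets with their weights, and apply (11):

$$f(\pi_*)\le f(\pi_G)+\sum_t\mathbb E[H_t(A_t)]=2f(\pi_G).$$

**Tightness.** Let $p=q_v=K=1$ and $T=2$. Take the disjoint union of a star with $s^2+s+2$ nodes and a tree whose root has $s$ children, each with $s$ leaves. The tree has $s^2+s+1$ nodes, so greedy seeds the star in round 1. It then gains at most $s+2$ in round 2, for a total of at most $s^2+2s+4$. Seeding the root first and the center of the star second reaches all $2s^2+2s+3$ nodes. The ratio tends to $1/2$ as $s\to\infty$. $\square$
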